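# ORTHOGONAL FLATNESS SEPARATES SIGNAL FROM LABEL NOISE IN TWO-LAYER RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flat minima are expected to generalize, yet among interpolating two-layer ReLU networks with biases a lookup table can have the smallest Hessian trace. OrthoSAM replaces the Euclidean neighborhood of Sharpness-Aware Minimization (SAM) by an orthogonal one. We determine what the resulting mini-batch min–max objective selects in this architecture, with no linearization and no bound on the weights. We assume inputs of bounded density on a sphere in $\mathbb R^d$, large $d$ and batch size $B$, a sample of size $N\ge \mathrm{poly}(B)\,d\log d$, width at least $2N$, a small radius, and fresh label noise injected into each batch. We prove that the objective acts as an explicit robust loss on the subnetwork of frequently firing neurons. For $B\ll d$ this loss is approximately the $L^{2/3}$ quasi-norm. Consequently, every near-minimizer almost interpolates the noisy binary labels, and deleting its rarely firing neurons leaves a nearly Bayes-optimal classifier, provided a small network approximates the Bayes classifier. Euclidean SAM behaves in the opposite way. If $d\ge B^3$ and labels are flipped with probability between $0.15$ and $0.5$, the same deletion leaves almost the zero function at each of its near-minimizers.

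## 1 INTRODUCTION

An overparameterized network can fit a sample by learning features that many examples share. It can also fit the sample by storing each example separately. When some labels are wrong, a good interpolating network should do both: learn the signal and store only the errors. The training loss cannot enforce this division.

Flatness is a leading candidate for the missing criterion, and SAM (Foret et al., 2021) turns it into an objective. However, Wen et al. (2023) showed that in two-layer ReLU networks with biases, a network with one neuron per example can minimize the Hessian trace over all interpolants. Liang et al. (2026) found a corresponding obstruction for the top eigenvalue on spherical data. Both constructions work for arbitrary bounded labels.

OrthoSAM (Anonymous, 2027) restricts the perturbation of a weight matrix to have orthogonal columns of equal length. Its authors observe that the first-order sharpness then becomes a nuclear norm, and they report improved robustness to heavy label noise. Their generalization bound has the form of the bound for SAM, with a parameter count and a weight norm. It leaves open whether orthogonal flatness can tell learning from memorization where Euclidean flatness cannot.

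We show that it can. Our results concern near-global minimizers of the mini-batch objective with injected label noise, for wide two-layer networks on spherical data, under Assumptions (A1)–(A3) below. The contributions are as follows:

- **The implicit loss.** We prove that the OrthoSAM objective acts as a loss $\Lambda$ on the residual left by the frequently firing neurons (Theorem 4.1). This loss passes from $L^{2/3}$ to $L^1$ as $B/d$ grows.
- **Agnostic learning.** After its rare neurons are deleted, every near-minimizer competes with any classifier that a small network approximates, under arbitrary label noise (Theorem 4.2). At fixed accuracy and comparator complexity, $O(d\log d)$ samples suffice. If the comparator is the Bayes classifier, the minimum of the objective is approximately an explicit increasing function of the Bayes error.
- **Separation from SAM.** If $d\ge B^3$ and the noise rate is at least $15\%$ everywhere, the frequent neurons of every near-minimizer of the SAM objective compute almost nothing (Theorem 4.3).

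## 2 RELATED WORK

**Flatness and Generalization.** Flatness implies generalization in low-rank recovery (Ding et al., 2024), in two-layer ReLU networks without biases (Wu & Su, 2023; Wen et al., 2023), and in univariate networks (Qiao et al., 2024). With biases, the rates for stable minima suffer from the curse of dimensionality on the ball (Liang et al., 2025), and no such guarantee holds on the sphere (Liang et al., 2026). Vardhan et al. (2026) prove that flattest interpolants learn sums of single-index models from Gaussian inputs, provided the label noise and approximation error vanish polynomially with the sample size. We know of no earlier agnostic guarantee from a sharpness objective alone, for ReLU networks with biases, at a sample size nearly linear in $d$.

**Understanding SAM and Matrix-Aware Variants.** The mini-batch objective is the $m$-sharpness of Foret et al. (2021). Injecting label noise is a standard device in the study of flatness (Blanc et al., 2020; Damian et al., 2021). Chen et al. (2023) analyze the trajectory of SAM in a signal-plus-noise model. Zhong et al. (2026) study spectral-norm perturbations empirically and suggest that they may penalize memorization more strongly.

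**Ideas Used Here.** Our lookup neurons are those of Wen et al. (2023). The control of frequently firing neurons through a path norm follows Liang et al. (2025; 2026). Pruning by activation frequency appears in Hu et al. (2016). The split of an interpolant into a simple and a spiky part is a theme of Bartlett et al. (2021). Lemma A.2 is a Lindeberg argument (Chatterjee, 2006) under a quadratic-form condition like that of Bai & Zhou (2008).

## 3 SHARPNESS-AWARE OBJECTIVES

Let $(x_i,y_i)_{i\le N}$ be i.i.d. with $x_i\in\mathbb R^d$, $|x_i|=\sqrt d$ and $y_i\in[-1,1]$. Here $|\cdot|$ is the Euclidean norm. Put $n=d+1$ and $z=(x,1)/\sqrt n$, so that $|z|=1$. A network $\theta=(W,a)\in\mathbb R^{m\times n}\times\mathbb R^m$ computes
$$f_\theta(x)=a\cdot h(x),\qquad h_j(x)=(w_j\cdot z)_+ .$$
The last column of $W$ holds the biases. Neuron $j$ *fires* at $x$ if $h_j(x)>0$.

We identify a function with its vector of values on the sample. Operations on vectors in $\mathbb R^N$, including absolute values, are coordinatewise. We write $\|v\|_p=(N^{-1}\sum_i|v_i|^p)^{1/p}$, and $\|\cdot\|_*$ for the nuclear norm.

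A mini-batch consists of independent uniform indices $I_1,\dots,I_B\in[N]$ and independent uniform signs $\xi_1,\dots,\xi_B$. Its loss at injected noise level $\sigma$ is
$$\mathcal L_{\mathcal B}(\theta)=\frac1{2B}\sum_{t=1}^B\big(f_\theta(x_{I_t})-y_{I_t}+\sigma\xi_t\big)^2 .$$
The injected noise is unrelated to any errors in the labels $y_i$.

Let $r=\min(B,n)$. The orthogonal and Euclidean neighborhoods are
$$\mathcal N=\{(\Delta,b):\Delta^\top\Delta=\lambda \mathbb I_n,\ 0\le\lambda\le\rho_W^2,\ |b|\le\rho_a\},\qquad 
\mathcal N^{\rm SAM}=\{(\Delta,b):\|\Delta\|_F^2+|b|^2\le 2B\rho^2\},$$
where $\rho_W=\rho\sqrt{B/r}$ and $\rho_a=\rho\sqrt B$. Thus $\mathcal N$ uses the neighborhood of Anonymous (2027) for the hidden matrix, biases included, and a Euclidean ball for the head. The ratio $\rho_W/\rho_a$ is only a normalization, because $(W,a)\mapsto(tW,a/t)$ with $t>0$ preserves the contribution of each neuron.

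The **OrthoSAM objective**, shifted and rescaled, is
$$J(\theta)=\frac1{2\sigma\rho}\Big(\mathbb E\max_{(\Delta,b)\in\mathcal N}\mathcal L_{\mathcal B}(W+\Delta,a+b)-\frac{\sigma^2}2\Big).\tag{1}$$
Define $J^{\rm SAM}$ in the same way from $\mathcal N^{\rm SAM}$. An *$\varepsilon$-minimizer* is a point whose objective is within $\varepsilon$ of the infimum.

**Limitation of the Euclidean Neighborhood.** The following heuristic explains the results. At an interpolant, the first-layer gradient is proportional to $\sum_t\xi_tu_tz_{I_t}^\top$, where $u_t$ is $a$ restricted to the neurons firing on example $t$. Suppose that $|u_t|=1$ and the inputs are nearly orthogonal. The Frobenius norm of this sum is about $\sqrt B$, whatever the $u_t$ are. Its nuclear norm is about $B$ if each example has its own neurons, but at most about $\sqrt{kB}$ if the examples share $k$ neurons. Only the orthogonal neighborhood gives a discount that grows with the amount of sharing.

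## 4 MAIN RESULTS

Call a neuron *rare* if it fires on at most a fraction $q=B^{-2}$ of the training inputs, and *frequent* otherwise. The **pruned predictor** is
$$p_\theta(x)=\operatorname{clip}\Big(\sum_{j\text{ frequent}}a_jh_j(x)\Big),$$
where $\operatorname{clip}$ projects onto $[-1,1]$. Pruning uses no labels and no retraining.

**Assumptions.** Fix $\delta\in(0,1/2)$. The symbol $C$ denotes constants that depend only on the number $\kappa$ below, and $C_0$ is a sufficiently large such constant.

(A1) **Inputs.** The law of $x$ has density at most $\kappa$ with respect to the uniform law on the sphere of radius $\sqrt d$.

(A2) **Sizes.** We have $r\ge C_0$, $\;N\ge C_0B^{16}\,n\log(n/\delta)$ and $m\ge2N$.

(A3) **Radius.** We have $0<\sigma\le1$ and $0<\rho\le\sigma/B^2$.

Our error term and our measure of the size of a comparator network $g=\sum_ja_j(w_j\cdot z)_+$ are
$$\omega=r^{-1/8}\sqrt{\log r},\qquad \Gamma(g)=\sum_j\big(|a_j||w_j|/\sqrt n\big)^{1/2}.$$
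Note that $w_j/\sqrt n$ is the weight vector acting on $(x,1)$. All proofs are in Appendix A.

### 4.1 Theory Development

Let $\zeta_1,\dots,\zeta_B$ be independent uniform unit vectors in $\mathbb R^n$, independent of the indices. For $c,v\in\mathbb R^N$ define
$$\Phi(c)=\frac{\mathbb E\big\|[c_{I_1}\zeta_1,\dots,c_{I_B}\zeta_B]\big\|_*}{\sqrt{Br}},\qquad
\Lambda(v)=\inf\big\{\Phi(c)\|e\|_2:\ c,e\ge0,\ ce\ge|v|\big\}.\tag{2}$$
Neither depends on the data. One should read $\Lambda(v)$ as the cost of storing the residual $v$ in lookup neurons with output weights $c_i$ and activations $e_i$.

**Theorem 4.1 (Implicit loss).** *Under (A1)–(A3), with probability at least $1-\delta$ over the inputs, the following hold for all $y\in[-1,1]^N$.*

*(a) Every $\theta$ satisfies $\|y-f_\theta\|_2^2\le4\sigma\rho J(\theta)$ and*
$$J(\theta)\ge\Lambda(y-p_\theta)^{1/2}-C\omega .$$

*(b) Let $s\in[-1,1]^N$, and let $g$ be a network with at most $N$ neurons such that $\alpha:=\|s-g\|_1^{1/2}+r^{-1/4}\Gamma(g)\le2$. Then some interpolating $\theta$ satisfies*
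$$J(\theta)\le\Lambda(y-s)^{1/2}+C(\alpha+\omega).$$

*(c) For all $v\in[-2,2]^N$,*
$$\big|\Lambda(v)^{1/2}-\|v\|_{2/3}^{1/2}\big|\le C(B/n)^{1/8}\ \text{ if }B\le n,\qquad
\big|\Lambda(v)^{1/2}-\|v\|_{1}^{1/2}\big|\le C(n/B)^{1/8}\ \text{ if }B\ge n .$$

Parts (a) and (b) match, with leading constant one. Hence the pruned predictor of a near-minimizer has, up to the stated errors, no larger $\Lambda$-loss than any predictor that a small network approximates.

### 4.2 Generalization Analysis

From now on $y\in\{\pm1\}$. For a predictor $p$ with values in $[-1,1]$, let
$$\operatorname{err}(p)=\tfrac12\mathbb E|y-p(x)|.$$
This is the error of the rule that outputs $+1$ with probability $(1+p(x))/2$. For a $\pm1$-valued classifier it is the usual test error. Let $\eta^*$ be the Bayes error.

With independent Bernoulli$(\eta)$ variables $\beta_t$, define
$$\psi(\eta)=\frac{\mathbb E\|[\beta_1\zeta_1,\dots,\beta_B\zeta_B]\|_*}{\sqrt{Br}},\qquad\Psi(\eta)=\sqrt\eta\,\psi(\eta).$$
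The function $\Psi$ is strictly increasing. It is close to $\eta^{3/2}$ for $B\ll n$ and to $\eta$ for $B\gg n$ (Lemma A.3 and Theorem 4.1(c)).

**Theorem 4.2 (Agnostic learning).** *Assume (A1)–(A3). Fix a classifier $s$, a network $g$ with at most $N$ neurons, and $\varepsilon$ such that*
$$\omega+(\mathbb E|s(x)-g(x)|)^{1/2}+r^{-1/4}\Gamma(g)\le\varepsilon\le1 .$$
*With probability at least $1-\delta$, every $\varepsilon$-minimizer $\theta$ of $J$ satisfies*
$$\|y-f_\theta\|_2^2\le12\sigma\rho,\qquad \operatorname{err}(p_\theta)\le\operatorname{err}(s)+C\varepsilon^{2/3}.\tag{3}$$
*If $s$ is a Bayes classifier, then on the same event*
$$\operatorname{err}(\operatorname{sign}p_\theta)\le\eta^*+C\varepsilon^{2/3},\qquad\big|(\inf J)^2-2\Psi(\eta^*)\big|\le C\varepsilon.\tag{4}$$

The bound (3) makes no assumption on the law of $y$ given $x$. Neither the width nor the norm of $\theta$ appears in it.

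### 4.3 Comparison with SAM

**Theorem 4.3 (SAM memorizes).** *Assume (A1)–(A3), $d\ge B^3$, and $|\mathbb E[y\mid x]|\le0.7$ almost surely. Let $\omega\le\varepsilon\le1$. With probability at least $1-\delta$, we have $|\inf J^{\rm SAM}-1|\le C\omega$, and every $\varepsilon$-minimizer $\theta$ of $J^{\rm SAM}$ satisfies*
$$\mathbb E|p_\theta(x)|\le C\varepsilon,\qquad\operatorname{err}(p_\theta)\ge\tfrac12-C\varepsilon .$$
*Moreover, a lookup table with $p_\theta\equiv0$ is a $C\omega$-minimizer.*

The hypothesis on the labels holds if the labels of any classifier are flipped with probability in $[0.15,0.5]$. In that range the minimum of the SAM objective is asymptotically the same as for purely random labels.

## 5 EXAMPLES

**Halfspaces.** Let $s=\operatorname{sign}(w\cdot z)$ with $|w|=\sqrt n$. For $0<\tau\le1$, the ramp $g=\operatorname{clip}(w\cdot z/\tau)$ has three neurons and $\Gamma(g)\le C\tau^{-1/2}$. By (8) below, $\mathbb E|s-g|\le C\tau$. Taking $\tau=r^{-1/4}$, Theorem 4.2 gives
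$$\operatorname{err}(p_\theta)\le\operatorname{err}(s)+Cr^{-1/12}(\log r)^{1/3}$$
for all $\omega$-minimizers, under arbitrary label noise.

**Multi-Index Models.** Let the Bayes classifier be $\varphi(Ux)$, where $U$ has $k$ orthonormal rows and $\varphi$ is a fixed measurable function. Noisy XOR, with $\varphi(u)=\operatorname{sign}(u_1u_2)$, is an example. For $d\ge2k+4$, the density of $Ux$ is at most a constant depending on $k,\kappa$ times $e^{-|u|^2/4}$. Linear combinations of ramps are dense in $L^1$ of every finite measure on $\mathbb R^k$ (Hornik, 1991). Thus, for each accuracy, the size of $g$ can be chosen independently of $d$.

For all large $d$, a fixed batch size and $O(d\log d)$ samples therefore bring the pruned OrthoSAM predictor within any prescribed distance of the Bayes error. At a flip rate of $20\%$, its error is close to $0.2$, while that of the pruned SAM predictor is close to $0.5$.

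**Pruning Cannot Be Omitted.** Neurons that stay inactive on the sample under all allowed perturbations can be added to the network in Theorem 4.1(b) without affecting its bound. Every point outside the sample lies in a cap on which such a neuron fires. For sufficiently large width, these neurons can force a positive output on all but an arbitrarily small fraction of inputs. So (3) cannot hold uniformly in the width for the unpruned network.

## 6 CONCLUSION

In the setting of (A1)–(A3), the orthogonal neighborhood charges a two-layer network for what it memorizes, and charges almost nothing for a small set of shared features. Minimizing the OrthoSAM objective therefore performs robust empirical risk minimization in the frequent neurons and leaves the residual to the rare ones. Under the conditions of Theorem 4.3, the Euclidean neighborhood leaves almost everything to the rare neurons.

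## REFERENCES

Anonymous. OrthoSAM: Orthogonal perturbations for sharpness-aware minimization. Submitted to *ICLR*, 2027.

Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

P. Bartlett, A. Montanari, and A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 2021.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 2006.

Z. Chen, J. Zhang, Y. Kou, X. Chen, C.-J. Hsieh, and Q. Gu. Why does sharpness-aware minimization generalize better than SGD? *NeurIPS*, 2023.

A. Damian, T. Ma, and J. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

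L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

H. Hu, R. Peng, Y.-W. Tai, and C.-K. Tang. Network trimming. arXiv:1607.03250, 2016.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 1994.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, D. Qiao, Y.-X. Wang, and R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. *NeurIPS*, 2025.

T. Liang, A. Cloninger, R. Parhi, and Y.-X. Wang. Generalization below the edge of stability: The role of data geometry. *ICLR*, 2026.

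D. Qiao, K. Zhang, E. Singh, D. Soudry, and Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks. *NeurIPS*, 2024.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

H. Vardhan, H. Taheri, and A. Mazumdar. Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.

K. Wen, Z. Li, and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.

L. Wu and W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. *ICML*, 2023.

W. Zhong, E. Milsom, and M. Murray. Sharpness-aware minimization and Muon: Robustness under the spectral norm. arXiv:2607.26001, 2026.

## A ALL PROOFS

### A.1 Preliminaries

Set $T=1/\omega$. By (A2) and (A3), we have $1\le T\le r^{1/8}$, and all perturbation radii are at most $\rho\sqrt{2B}\le1/T$. Within a batch, a subscript $t$ on a sample quantity abbreviates $I_t$. We write $f'$ for the perturbed network.

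Expanding the square gives
$$\mathcal L_{\mathcal B}=\frac{\sigma^2}2+\frac\sigma B\sum_t\xi_t\big(f'(x_t)-y_t\big)+\frac1{2B}\sum_t\big(f'(x_t)-y_t\big)^2.\tag{5}$$
Dropping the last term, or taking the zero perturbation, yields for either neighborhood
$$J\ge\mathcal R:=\frac1{2\rho B}\,\mathbb E\max\sum_t\xi_tf'(x_t),\qquad\|y-f_\theta\|_2^2\le4\sigma\rho J.\tag{6}$$
The inequality $|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$ and a variance bound give
$$\mathbb E\Big(\frac1B\sum_tv_t^2\Big)^{1/2}\ge\|v\|_2-\|v\|_\infty B^{-1/4}.\tag{7}$$

**Lemma A.1.** *Fix a constant $C_1$ depending only on $\kappa$. With probability at least $1-\delta/2$, the following hold.*

*(E1) The inputs are distinct, and $\|N^{-1}\sum_iz_iz_i^\top\|_{\rm op}\le C/n$.*

*(E2) Every symmetric $Q$ satisfies $N^{-1}\sum_i(z_i^\top Qz_i-\operatorname{tr}Q/n)^2\le C\|Q\|_{\rm op}^2/r$.*

*(E3) Every $w$ that fires on more than $qN$ inputs satisfies $\|(w\cdot z)_+\|_1\ge q^2|w|/(C\sqrt n)$.*

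*(E4) For every network $g$ with $\sum_j|a_j||w_j|\le C_1B^{15/2}\sqrt n$, the sample means of $|y-\operatorname{clip}g|$ and $|\operatorname{clip}g|$ are within $CB^{-1/2}$ of their expectations.*

*Only the constant in (E4) depends on $C_1$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). For i.i.d. $V_i\in\mathbb R^D$ with $|V_i|\le1$, with probability at least $1-\delta/8$,
$$\Big\|\frac1N\sum_iV_iV_i^\top\Big\|_{\rm op}\le C\Big(\|\mathbb EV_1V_1^\top\|_{\rm op}+\frac{\log(D/\delta)}N\Big).$$
Since $\mathbb Ezz^\top\preceq\kappa \mathbb I/n$, this gives the bound in (E1). The inputs are almost surely distinct.

For uniform $x$ and symmetric $Q_0$, we have $\operatorname{Var}(x^\top Q_0x)\le2\|Q_0\|_F^2$, and linear and quadratic forms are uncorrelated. Under (A1) it follows that $\mathbb E(z^\top Qz-\operatorname{tr}Q/n)^2\le2\kappa\|Q\|_F^2/n^2$. Apply the Chernoff bound to $V_i=z_iz_i^\top-\mathbb I/n$, viewed in $\mathbb R^{n^2}$, and use $\|Q\|_F^2\le n\|Q\|_{\rm op}^2$. The left side of (E2) is at most $C\|Q\|_{\rm op}^2(1/n+n\log(n/\delta)/N)$, which suffices.

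Next we claim that, for $w\ne0$ and $\tau>0$,
$$\mathbb P\big(|w\cdot z|\le\tau|w|/\sqrt n\big)\le C\tau.\tag{8}$$
It suffices to treat uniform $x$, $\tau\le1/2$, and a unit vector $w=(w',w'')$. The case $w'=0$ is trivial. Otherwise $w'\cdot x$ has a symmetric unimodal density, whose value at $u$ is at most $\min(C/|w'|,1/(2|u|))$. Use the first bound if $|w'|\ge1/2$. If not, then $|w''|>0.86$ and the second bound applies.

By the VC inequality and (A2), with probability at least $1-\delta/8$, every halfspace has sample mass within $q/8$ of its probability. For $\tau=q/C$, the slab $0<w\cdot z\le\tau|w|/\sqrt n$ then has sample mass at most $q/2$. A frequent neuron therefore exceeds $\tau|w|/\sqrt n$ on at least a fraction $q/2$ of the sample. This is (E3).

Finally, networks with $\sum_j|a_j||w_j|\le K$ have Rademacher complexity at most $CK/\sqrt N$, by convexity and contraction. Both losses in (E4) are bounded and $1$-Lipschitz. Their uniform deviation is thus at most $C(K+\sqrt{\log(1/\delta)})/\sqrt N$ with probability at least $1-\delta/8$ (Bartlett & Mendelson, 2002). Now use (A2). □

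We work on this event from now on. Let $\Phi_S(c)$ be defined as $\Phi(c)$, with $z_{I_t}$ in place of $\zeta_t$. Both functions are seminorms that are even in each coordinate, so both are monotone in $|c|$. Both are at most $\|c\|_2$, because the matrices have rank at most $r$.

**Lemma A.2.** *For all $c\in\mathbb R^N$, we have $|\Phi_S(c)-\Phi(c)|\le C\omega^2\|c\|_\infty$.*

*Proof.* Assume $\|c\|_\infty\le1$. Put $M=\frac rB\sum_tc_t^2z_tz_t^\top$ and $M'=\frac rB\sum_tc_t^2\zeta_t\zeta_t^\top$. Then $\Phi_S(c)=r^{-1}\mathbb E\operatorname{tr}M^{1/2}$, and likewise for $\Phi$ and $M'$. We use the identity
$$\operatorname{tr}M^{1/2}=\frac1{2\pi}\int_0^\infty\log\det(\mathbb I+M/\tau)\,\tau^{-1/2}\,d\tau .$$
Let $D(\tau)=r^{-1}|\mathbb E\log\det(\mathbb I+M/\tau)-\mathbb E\log\det(\mathbb I+M'/\tau)|$. Both matrices have rank and trace at most $r$, so $D(\tau)\le\log(1+1/\tau)$.

Now replace the summands one at a time. At step $t$, let $M_t$ be the sum of the other terms and put $Q=(\tau \mathbb I+M_t)^{-1}$. This matrix is independent of $(I_t,\zeta_t)$. Adding the $t$-th term increases the log-determinant by $\log(1+\frac rBc_t^2z_t^\top Qz_t)$, or by the same expression in $\zeta_t$.

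The two increments differ by at most $\frac rB|z_t^\top Qz_t-\zeta_t^\top Q\zeta_t|$. By (E2) and the variance bound on the sphere, this has expectation at most $\frac rB\cdot C/(\tau\sqrt r)$. Hence $D(\tau)\le C/(\tau\sqrt r)$.

Use the first bound on $D$ for $\tau\le r^{-1/2}$ and the second for $\tau>r^{-1/2}$. The integral is at most $Cr^{-1/4}\log r=C\omega^2$. □

Rescaling $(c,e)$ to $(tc,e/t)$ shows that
$$\Lambda(v)^{1/2}=\inf\big\{\tfrac12(\Phi(c)+\|e\|_2):\ c,e\ge0,\ ce\ge|v|\big\}.\tag{9}$$
The function $\Lambda$ is homogeneous, permutation invariant, and monotone in $|v|$.

**Lemma A.3.**

*(i) $\Lambda(v+v')^{1/2}\le\Lambda(v)^{1/2}+\|v'\|_1^{1/2}$. In particular, $\Lambda(v)\le\|v\|_1$.*

*(ii) If $\|v\|_\infty\le2$, imposing $c\le K$ in (9) raises the infimum by at most $1/K$.*

*(iii) For $0\le\eta\le\eta+t\le1$, we have $t^{3/2}/3\le\Psi(\eta+t)-\Psi(\eta)\le2\sqrt t$.*

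*(iv) For $E\subseteq[N]$, we have $\Lambda(\mathbf 1_E)=\Psi(|E|/N)$. If $\|v\|_\infty\le2$, then $\Lambda(v)\ge2\Psi(\|v\|_1/2)-4/\sqrt N$.*

*Proof.* (i) Add $|v'|^{1/2}$ to both $c$ and $e$.

(ii) Replace $(c,e)$ by $(c\wedge K,\ e+2/K)$.

(iii) By coupling, $\psi$ is nondecreasing and $\psi(\eta+t)\le\psi(\eta)+\psi(t)\le\psi(\eta)+\sqrt t$. Together with $\psi\le1$, this gives the upper bound.

Jensen's inequality gives $\psi(\eta)\ge\eta\psi(1)$. For $M'=\frac rB\sum_t\zeta_t\zeta_t^\top$ we have $\operatorname{tr}M'=r$ and $\mathbb E\operatorname{tr}M'^2\le(r/B)^2(B+B^2/n)\le2r$. Hölder's inequality gives $r\le(r\psi(1))^{2/3}(2r)^{1/3}$, so $\psi(1)\ge2^{-1/2}$. Therefore
$$\Psi(\eta+t)-\Psi(\eta)\ge\psi(\eta+t)\big(\sqrt{\eta+t}-\sqrt\eta\big)\ge\frac{t\sqrt{\eta+t}}{2\sqrt2}\ge \frac{t^{3/2}}3 .$$

(iv) Let $\eta=|E|/N>0$. The choice $c=e=\mathbf 1_E$ gives $\Lambda(\mathbf 1_E)\le\Psi(\eta)$. Conversely, let $ce\ge\mathbf 1_E$, and let $\bar c$ be the mean of $c$ on $E$. Condition on the $\zeta_t$ and on the indicators of $I_t\in E$. Jensen's inequality gives $\Phi(c)\ge\Phi(c\mathbf 1_E)\ge\bar c\,\psi(\eta)$. Convexity of $u^{-2}$ gives $\|e\|_2\ge\sqrt\eta/\bar c$. This proves the identity.

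We next show that $\Lambda$ is concave on $\mathbb R_+^N$. The map $u\mapsto\Phi(\sqrt u)$ is concave, because $M\mapsto\operatorname{tr}M^{1/2}$ is concave. Its square is homogeneous of degree one, is positive for $u\neq0$, and has convex superlevel sets. The square is therefore superadditive.

Let $v=v'+v''$ with $v',v''\ge0$, and let $ce\ge v$. Put $(c',e')=\sqrt{v'/v}\,(c,e)$ and $(c'',e'')=\sqrt{v''/v}\,(c,e)$, with $0/0=0$. Then
$$\Phi(c)^2\ge\Phi(c')^2+\Phi(c'')^2,\qquad \|e\|_2^2\ge\|e'\|_2^2+\|e''\|_2^2 .$$
Cauchy–Schwarz gives $\Phi(c)\|e\|_2\ge\Lambda(v')+\Lambda(v'')$. So $\Lambda$ is superadditive, and hence concave.

Finally, let $k=\lfloor N\|v\|_1/2\rfloor$. The vector $|v|/2$ dominates a vector of $[0,1]^N$ with coordinate sum $k$. Every such vector is a convex combination of indicators of $k$-element sets. Hence $\Lambda(v)\ge2\Psi(k/N)$, and (iii) completes the proof. □

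**Lemma A.4.** *If $J(\theta)\le3$ or $J^{\rm SAM}(\theta)\le3$, the sample means of $|y-p_\theta|$ and $|p_\theta|$ are within $CB^{-1/2}$ of their expectations.*

*Proof.* We use perturbations that depend only on $(I_1,\xi_1)$. The terms with $t\ge2$ in (6) then have mean zero. Throughout, a zero vector is normalized to zero.

First take $\Delta=0$ and $b=\rho\sqrt B\,\xi_1h(x_{I_1})/|h(x_{I_1})|$. Since $\mathcal R\le3$, we obtain $N^{-1}\sum_i|h(x_i)|\le6\sqrt B$.

Next let $u(x)=(a_j\mathbf 1[h_j(x)>0])_j$. Let $u^+,u^-\ge0$ be the positive and negative parts of $u(x_{I_1})$. For $\xi_1=\pm1$, take $b=0$ and choose $\Delta$ with $\Delta z_{I_1}=\rho u^\pm/|u^\pm|$. Both neighborhoods contain such a perturbation. At $x_{I_1}$ it only raises positive preactivations, so the output changes by exactly $\pm\rho|u^\pm|$. We obtain $N^{-1}\sum_i|u(x_i)|\le12B$.

Let $q_j$ be the firing frequency of neuron $j$. The sample means of $u$ and $h$ have coordinates $a_jq_j$ and $\|h_j\|_1$. Jensen's inequality and Cauchy–Schwarz give
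$$\sum_j|a_j|\,q_j\,\|h_j\|_1\le72B^{3/2}.$$
By (E3),
$$\sum_{j\text{ frequent}}|a_j||w_j|\le CB^{3/2}q^{-3}\sqrt n=CB^{15/2}\sqrt n .$$
Take this constant as $C_1$ and apply (E4). □

### A.2 Proof of Theorem 4.1

This proof uses only (E1) and (E2), which do not involve the labels.

**Part (a): Setup.** The first claim is (6). For the second, let $h^{\rm ra}$ and $f^{\rm ra}$ be the activation vector and the output of the rare neurons. Define
$$v_i=|f^{\rm ra}(x_i)|\wedge2,\qquad e_i=|h^{\rm ra}(x_i)|,\qquad\bar e_i=\max(e_i,1/T),\qquad c_i=v_i/\bar e_i .\tag{10}$$
Considering the cases $e_i\le T$ and $e_i>T$ shows that
$$0\le c\le2T,\qquad(c+2/T)\big((e\wedge T)+1/T\big)\ge v.\tag{11}$$
Also put $A_i=\sum_{j\text{ rare}}|a_j|h_j(x_i)$, so that $A_i\ge v_i$.

**Private Neurons.** Given the indices, let $P_t$ be the set of rare neurons that fire at batch position $t$ and at no other position. These sets are disjoint. Their union has expected size at most $mBq=m/B$. If it has more than $m/2$ elements, which has probability at most $2/B$, redefine every $P_t$ to be empty. In all cases, at least $m/2\ge n$ neurons lie outside the union.

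Let $k_t$ be $h(x_t)$ with the coordinates outside $P_t$ set to zero. Define $\pi_t,\pi'_t\in[0,1]$ by
$$\sum_j|a_j|k_{tj}=(1-\pi_t)A_t,\qquad|k_t|^2=(1-\pi_t')e_t^2,$$
taking them to be zero when they are undetermined. Conditionally on $I_t$, a given rare neuron fires at another position with probability at most $Bq=1/B$. Including the redefinition, we get $\mathbb E\pi_t\le3/B$ and $\mathbb E\pi'_t\le3/B$.

Put $H=(\sum_t|k_t|^2)^{1/2}$. Since $H^2\ge\sum_t(e_t\wedge T)^2-T^2\sum_t\pi'_t$, inequality (7) gives
$$\mathbb EH/\sqrt B\ge\|e\wedge T\|_2-CTB^{-1/4}\ge\|e\wedge T\|_2-C\omega.\tag{12}$$

**An Orthogonal Perturbation.** Let $Y=[c_tz_t]_{t\le B}$ have compact singular value decomposition $U\Sigma V^\top$. Let $o_t$ be the columns of $O=UV^\top$. Since $O^\top Y=(Y^\top Y)^{1/2}$, the numbers $\lambda_t=c_t\,o_t\cdot z_t$ lie in $[0,2T]$ and sum to $\|Y\|_*$. If $c_t=0$ then $o_t=0$, so $o_t\cdot z_t\ge0$ for all $t$.

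Put $\nu_t=\operatorname{sign}(a)\odot k_t/\bar e_t$. These vectors have disjoint supports and norm at most one. Define
$$\Delta_0=\rho_W\sum_t\xi_t\nu_to_t^\top,\qquad b=\frac{\rho_a}H\sum_t\xi_tk_t ,$$
with $b=0$ if $H=0$. Then $|b|\le\rho_a$, and
$$\Delta_0^\top\Delta_0=\rho_W^2\sum_t|\nu_t|^2o_to_t^\top\preceq\rho_W^2\mathbb I .$$
This matrix does not depend on the signs. Form $\Delta$ from $\Delta_0$ by placing $(\rho_W^2\mathbb I-\Delta_0^\top\Delta_0)^{1/2}$ in the first $n$ rows outside $\bigcup_tP_t$. Then $\Delta^\top\Delta=\rho_W^2\mathbb I$, so $(\Delta,b)\in\mathcal N$.

**Its Exact Effect.** The perturbed parameters of neurons outside $P_t$ do not depend on $\xi_t$. These neurons contribute zero to $\mathbb E_\xi[\xi_tf'(x_t)]$, whether or not they cross a kink. For $j\in P_t$, the perturbed preactivation at $x_t$ is
$$k_{tj}\Big(1+\xi_t\operatorname{sign}(a_j)\frac{\rho_W\,o_t\cdot z_t}{\bar e_t}\Big).$$
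It is nonnegative, because $\rho_W\le1/T\le\bar e_t$. The perturbed output weight is $a_j+\xi_t\rho_ak_{tj}/H$. Multiplying and averaging over the signs gives
$$\mathbb E_\xi[\xi_tf'(x_t)]=\frac{\rho_W\,o_t\cdot z_t}{\bar e_t}(1-\pi_t)A_t+\rho_a\frac{|k_t|^2}H\ge\rho_W(\lambda_t-2T\pi_t)+\rho_a\frac{|k_t|^2}H ,$$
where the last term is read as zero if $H=0$.

Sum over $t$, take expectations, and divide by $\rho B$. By Lemma A.2 and (12),
$$2\mathcal R\ge\Phi_S(c)-\frac{6T}{\sqrt{Br}}+\frac{\mathbb EH}{\sqrt B}\ge\Phi(c)+\|e\wedge T\|_2-C\omega .$$
Now (6), (9) and (11) give $J\ge\Lambda(v)^{1/2}-C\omega$.

If $J\ge\sqrt2$, the claim is trivial because $\Lambda(y-p_\theta)\le2$. Otherwise (6) and (A3) give $\|y-f_\theta\|_1\le C/B$. Clipping does not increase the distance to $y\in[-1,1]$, and that distance is at most $2$ after clipping. Hence
$$|y-p_\theta|\le v+|y-f_\theta|.\tag{13}$$
Lemma A.3(i) completes the proof of (a).

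**Part (b): Construction.** By (9) and Lemma A.3(ii), choose $c^\circ,e^\circ\ge0$ such that
$$c^\circ e^\circ\ge|y-s|,\qquad c^\circ\le T,\qquad\tfrac12\big(\Phi(c^\circ)+\|e^\circ\|_2\big)\le\Lambda(y-s)^{1/2}+2\omega .$$
Put $c=c^\circ+|s-g|^{1/2}$ and $e=e^\circ+|s-g|^{1/2}$. Then $ce\ge|y-g|$, $\|c\|_2\le T+2$ and $\|e\|_2\le C$. Lemma A.2, applied to $c^\circ$, gives
$$\tfrac12\big(\Phi_S(c)+\|e\|_2\big)\le\Lambda(y-s)^{1/2}+C(\alpha+\omega).\tag{14}$$

The network has three groups of neurons.

1. The neurons of $g$. Discard those with $a_jw_j=0$. With $\gamma_j=(|a_j||w_j|/\sqrt n)^{1/2}$, rescale the others so that $|a_j|=r^{1/4}\gamma_j$ and $|w_j|=r^{-1/4}\gamma_j\sqrt n$. Then $\sum_j|a_j|\le\alpha\sqrt r$. By (E1), $\sum_j\|h_j\|_2\le C\alpha$.
2. One lookup neuron for each $i$. Its output weight is $\pm c_i$, with the sign of $y_i-g(x_i)$. Its input weight is $\ell_iz_i+L\,(x_i,-d)$, where $\ell_i=|y_i-g(x_i)|/c_i\le e_i$ and $0/0=0$. Its activation at $x_i$ is $\ell_i$. Since $x_i\cdot x_{i'}<d$ for $i'\ne i$, for large $L$ its preactivation is below $-1$ at every other training input.
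3. The remaining neurons, which have constant preactivation $-1$.

This network interpolates. No allowed perturbation activates a neuron whose preactivation is at most $-1$.

**Bounding the Objective.** Let $\|\Delta\|_{\rm op}\le\rho_W$ and $|b|\le\rho_a$, and let $h'$ be the perturbed activation vector. Then
$$f'(x_t)-y_t=a\cdot(h'-h)(x_t)+b\cdot h(x_t)+b\cdot(h'-h)(x_t).\tag{15}$$
We bound the contribution of each term to $(\rho B)^{-1}\mathbb E\max\sum_t\xi_t(f'(x_t)-y_t)$.

- *First term, group 1.* By the contraction inequality (Ledoux & Talagrand, 1991), the expected maximum for neuron $j$ is at most $|a_j|\rho_W\mathbb E|\sum_t\xi_tz_t|\le|a_j|\rho_W\sqrt B$. The normalized total is at most $\sum_j|a_j|/\sqrt r\le\alpha$.
- *First term, group 2.* The sum is at most $\sum_tc_t|\Delta_{I_t}\cdot z_t|$, where $\Delta_i$ is the row of lookup neuron $i$. First occurrences of indices use distinct rows. By duality of the operator and nuclear norms, their sum is at most $\rho_W\|[c_tz_t]_t\|_*$. Repeated indices add at most $\rho_WB^2\|c\|_1/N$ in expectation. The normalized total is at most $\Phi_S(c)+C\omega$.
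- *Second term.* The contribution is $\mathbb E|\sum_t\xi_th(x_t)|/\sqrt B\le\|e\|_2+C\alpha$.
- *Third term.* The contribution is at most $\rho_a\rho_W/\rho\le\rho B\le1/B$.

For the quadratic term of (5), equation (15) gives
$$|f'(x_t)-y_t|\le\rho_W(\alpha\sqrt r+c_t)+\rho_a|h(x_t)|+\rho_a\rho_W .$$
The right side has second moment at most $C\rho^2B$. This term therefore adds at most $C\rho B/\sigma\le C/B$ to $J$. Combining these bounds with (14) proves (b).

**Part (c).** For positive semidefinite $k\times k$ matrices, the Hoffman–Wielandt and Hölder inequalities give
$$|\operatorname{tr}M^{1/2}-\operatorname{tr}M'^{1/2}|\le k^{3/4}\|M-M'\|_F^{1/2}.$$
Let $0\le c\le K$ and $Y=[c_t\zeta_t]_t$.

If $B\le n$, compare $Y^\top Y$ with its diagonal. Their expected squared Frobenius distance is at most $K^4B^2/n$. Hence $|\Phi(c)-\|c\|_1|\le K(B/n)^{1/4}$.

If $B\ge n$, compare $YY^\top$ with its mean $B\|c\|_2^2\,\mathbb I/n$. Their expected squared Frobenius distance is at most $K^4B$. Hence $|\Phi(c)-\|c\|_2|\le K(n/B)^{1/4}$.

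By Hölder's inequality and its equality case, the infima of $\|c\|_1\|e\|_2$ and $\|c\|_2\|e\|_2$ over $ce\ge|v|$ are $\|v\|_{2/3}$ and $\|v\|_1$. Formula (9) and Lemma A.3(ii) hold with either norm in place of $\Phi$. Taking $K=\max(n/B,B/n)^{1/8}$ proves (c). □

### A.3 Proof of Theorem 4.2

We have $|g|\le\sqrt n\,\Gamma(g)^2\le\sqrt{nr}$ everywhere. By Hoeffding's inequality and (A2), with probability at least $1-\delta/2$, the sample means of $|s-g|$ and $|y-s|$ are within $CB^{-7}$ of their expectations. We intersect this event with that of Lemma A.1. Theorem 4.1(b) then applies with $\alpha\le2\varepsilon$.

The vector $|y-s|$ is twice the indicator of the training errors of $s$. Lemma A.3(iii) and (iv) therefore give
$$(\inf J)^2\le2\Psi(\operatorname{err}(s))+C\varepsilon.\tag{16}$$
Theorem 4.1(b) with $s=g=0$ also gives $\inf J\le1+C\omega\le2$. Thus every $\varepsilon$-minimizer has $J(\theta)\le3$, and (6) gives the first bound in (3).

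By Theorem 4.1(a), Lemma A.3 and Lemma A.4,
$$J(\theta)^2\ge\Lambda(y-p_\theta)-C\omega\ge2\Psi\big(\tfrac12\|y-p_\theta\|_1\big)-C\omega\ge2\Psi(\operatorname{err}(p_\theta))-C\omega.\tag{17}$$
Together, (16) and (17) give $\Psi(\operatorname{err}(p_\theta))\le\Psi(\operatorname{err}(s))+C\varepsilon$. The lower bound in Lemma A.3(iii) now proves (3).

Suppose that $s$ is a Bayes classifier, and let $\mu(x)=\mathbb E[y\mid x]$. Then
$$\operatorname{err}(p_\theta)-\eta^*=\tfrac12\mathbb E\big[|\mu|(1-sp_\theta)\big]\ge\tfrac12\mathbb E\big[|\mu|\,\mathbf 1[sp_\theta\le0]\big]\ge\tfrac12\big(\operatorname{err}(\operatorname{sign}p_\theta)-\eta^*\big).$$
This proves the first part of (4). The second follows from (16), (17) and $\operatorname{err}(p_\theta)\ge\eta^*$. □

### A.4 Proof of Theorem 4.3

**The Lookup Table.** Use the construction in the proof of Theorem 4.1(b), with $g=0$ and $c=e=\mathbf 1$. All its neurons are rare, so $p_\theta\equiv0$. For $(\Delta,b)\in\mathcal N^{\rm SAM}$, equation (15) gives
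$$|f'(x_t)-y_t|\le|\Delta_{I_t}|+|b_{I_t}|+2B\rho^2 .$$
Over first occurrences of indices, the first two terms sum to at most $\sqrt{2B}\cdot\rho\sqrt{2B}=2\rho B$. Repeated indices, the last term, and the quadratic term of (5) each add at most $C/B$ to the objective. Hence $J^{\rm SAM}\le1+C/B$ at this network.

**A Lower Bound for Every Network.** For each group $G\in\{\mathrm{ra},\mathrm{fr}\}$ of rare or frequent neurons, define $v^G,e^G,\bar e^G,c^G$ as in (10). Both groups satisfy (11).

Let $Z=[z_t]_t$, and let $\chi\in[0,1]$ be the smallest of its $B$ singular values. By (E1) and $d\ge B^3$,
$$\mathbb E(1-\chi)\le\mathbb E\|Z^\top Z-\mathbb I\|_F\le(CB^2/n)^{1/2}\le CB^{-1/2}.\tag{18}$$
Suppose first that $\chi>0$. Given numbers $\tau_t^G\ge0$, the pseudoinverse of $Z$ provides a matrix $\Delta$ with
$$\Delta z_t=\xi_t\sum_G\frac{\tau_t^G}{\bar e_t^G}\operatorname{sign}(a)\odot h^G(x_t)\quad\text{for all }t,\qquad\|\Delta\|_F^2\le\chi^{-2}\sum_{t,G}(\tau_t^G)^2 .$$
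Impose the budget $\chi^{-2}\sum_{t,G}(\tau_t^G)^2+|b|^2\le2B\rho^2$. Then $\tau_t^G\le1/T$, so no neuron crosses a kink on the batch. Hence
$$\sum_t\xi_t(f'-f_\theta)(x_t)\ge\sum_{t,G}\tau_t^Gc_t^G+b\cdot\sum_t\xi_th(x_t)-2B^2\rho^2 .$$
Optimize over the budget, and take $\Delta=0$ when $\chi=0$. This gives
$$\mathcal R\ge\frac1{\sqrt{2B}}\,\mathbb E\Big(\sum_G\Big[\chi^2\sum_t(c_t^G)^2+\Big|\sum_t\xi_th^G(x_t)\Big|^2\Big]\Big)^{1/2}-\frac1B.\tag{19}$$

The quantity in the expectation is the Euclidean norm of a vector with four nonnegative entries. By Jensen's inequality, we may replace each entry by its mean. After division by $\sqrt B$, the means satisfy the following bounds.

- The two first-layer entries have means at least $\|c^G\|_2-C\omega$, by (7) and (18).
- The rare head entry has mean at least $\|e^{\rm ra}\wedge T\|_2-C\omega$. This follows from (12), because $|\sum_t\xi_th^{\rm ra}(x_t)|\ge H$.
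- The frequent head entry has mean at least $2^{-1/2}\|e^{\rm fr}\wedge T\|_2-C\omega$. This follows from (7) and the inequality $\mathbb E|\sum_t\xi_tu_t|\ge(\frac12\sum_t|u_t|^2)^{1/2}$ of Latała & Oleszkiewicz (1994).

Let $\tilde c^G=c^G+2/T$ and $\tilde e^G=(e^G\wedge T)+1/T$. By (19), (11) and the arithmetic–geometric mean inequality,
$$\big(J^{\rm SAM}+C\omega\big)^2\ge\tfrac12\Big(\|\tilde c^{\rm ra}\|_2^2+\|\tilde e^{\rm ra}\|_2^2+\|\tilde c^{\rm fr}\|_2^2+\tfrac12\|\tilde e^{\rm fr}\|_2^2\Big)\ge\|v^{\rm ra}\|_1+\frac{\|v^{\rm fr}\|_1}{\sqrt2}.\tag{20}$$

**Completing the Proof.** Suppose that $J^{\rm SAM}(\theta)\le3$, and put $\bar p=\mathbb E|p_\theta(x)|$. Since $v^{\rm fr}\ge|p_\theta|$, Lemma A.4 gives $\|v^{\rm fr}\|_1\ge\bar p-C\omega$. By (6), (13) and Lemma A.4,
$$\|v^{\rm ra}\|_1\ge\mathbb E|y-p_\theta|-C\omega=1-\mathbb E[yp_\theta]-C\omega\ge1-0.7\,\bar p-C\omega .$$
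Substituting into (20) yields
$$J^{\rm SAM}(\theta)^2\ge1+\big(2^{-1/2}-0.7\big)\bar p-C\omega .$$
The coefficient of $\bar p$ is positive. Comparison with the lookup table shows that $|\inf J^{\rm SAM}-1|\le C\omega$, that the lookup table is a $C\omega$-minimizer, and that every $\varepsilon$-minimizer has $\bar p\le C\varepsilon$. Finally, $\operatorname{err}(p_\theta)\ge(1-\bar p)/2$. □

## B LIMITATIONS AND FUTURE WORK

The theorems describe near-global minimizers of (1). They do not show that the OrthoSAM iteration reaches them, and they say nothing about its orthogonalized descent step. The proofs use the injected noise and the single hidden layer. Theorem 4.3 bounds the magnitude of the pruned output, and does not exclude that the sign of a very small output is informative for some near-minimizers. The exponents in (A2), (A3) and $\omega$ have not been optimized, so the bounds are not numerically useful at practical sizes. The sharp dependence of the sample size on the batch size remains open.
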